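\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nt}{N^{\mathrm{target}}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\gs}{g^\star}
\newcommand{\Bs}{B^\star}

\title{A Short Proof that VC Dimension Characterizes\\
Learning from Precision and Recall Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the online problem of predicting a hidden set when each round tests
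either the precision or the recall of the prediction on one random item. Cohen,
Mansour, Moran and Shao proved that the learnable classes are exactly those of
finite VC dimension $d$. Their agnostic learner has three stages, built around
an estimate of the size of the hidden set, and its regret over $T$ rounds is
$\widetilde O(d^{1/4}T^{3/4})$.

We give a simpler proof, which estimates neither the size of the hidden set nor
the precision of any hypothesis. It rests on one observation: given any
attainable level of reward, recall alone identifies a set that attains it. The
learner therefore just aims, in every round, slightly above its average reward
so far. The analysis consists of two short lemmas, and it improves the regret to
$\widetilde O(d^{1/3}T^{2/3})$.
\end{abstract}

\section{Introduction}

This paper concerns a learner that repeatedly tries to predict a hidden finite
set $\Nt$. A prediction $N$ can fail by including wrong items or by omitting
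right ones. Its \emph{precision} $p(N)=|N\cap\Nt|/|N|$ reflects the first kind of
error, and its \emph{recall} $r(N)=|N\cap\Nt|/|\Nt|$ reflects the second. In the
online model of \citet{CMMS26}, a fair coin decides in each round which of the two
is tested, and the test uses one random item. The expected reward is
$g(N)=(r(N)+p(N))/2$, and the learner wants to earn nearly as much as the best
member of a class $\cH$.

Recall tests are independent samples from $\Nt$, so they estimate the recall of
all hypotheses at once. A precision test samples only from the set that was
played. The two quantities are linked through the unknown size $n=|\Nt|$: for
nonempty $N$ and $\Nt$,
\begin{equation}\label{eq:identity}
  g(N)=\frac{r(N)}{2}\Big(1+\frac{n}{|N|}\Big).
\end{equation}
\citet{CMMS26} use this link to estimate $n$, and through $n$ the precision of
each hypothesis. Their estimate needs sets whose recall and precision are both
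bounded away from zero. This leads to two filtering stages, and to lemmas that
control the estimator, the survivors of the filters, and the error passed on to
the precisions.

\smallskip
\textbf{Our Contributions.}
We give a shorter proof of their main result.

\begin{theorem}[\citealp{CMMS26}]\label{thm:main}
The classes learnable from precision and recall feedback are exactly those of
finite VC dimension.
\end{theorem}

The idea is to solve \eqref{eq:identity} for $n$. For any level $c$ and any $N$
with $r(N)>0$,
\begin{equation}\label{eq:key}
  g(N)\ge c
  \quad\Longleftrightarrow\quad
  |N|\Big(\frac{2c}{r(N)}-1\Big)\le n .
\end{equation}
All hypotheses are compared with the same number $n$. Hence \emph{if any
hypothesis earns $c$, so does the one that minimizes $|N|(2c/r(N)-1)$}, and we can
find that hypothesis without knowing $n$. It remains to choose $c$, and the
average reward so far plus a bonus is a good choice. We obtain the following.

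\begin{itemize}
\item In the agnostic setting, a single rule applied in every round has regret
$\widetilde O(d^{1/3}T^{2/3})$ with high probability. The previous bound was
$\widetilde O(d^{1/4}T^{3/4})$. There are no stages, no size estimator, and no
reduction to a model with two tests per round.
\item If the best hypothesis has reward $(1+\alpha)/2>1/2$, the same two lemmas
give regret $\widetilde O(\sqrt{dT/\alpha})$, without knowledge of $\alpha$. The
previous bound was $\widetilde O(d/\alpha^2+\sqrt{dT}/\alpha)$.
\item To make the account complete, we include brief proofs of the known
$O(d\log^2T)$ upper bound and $\Omega(d)$ lower bound in the realizable setting.
These stay close to the original arguments, which were already short.
\end{itemize}

As in the original proof, the outside tools are a uniform deviation inequality
for VC classes and the Azuma--Hoeffding inequality.

\paragraph{Related Work.}
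The closest work is \citet{CMMS26}, which contains the only earlier proof of
Theorem~\ref{thm:main} that we know of. From it we take the model, the identity
\eqref{eq:identity}, the optimality margin as a lower bound on recall, and the
empty set as a fallback. That paper also shows that agnostic learners must
sometimes predict outside $\cH$; we do not use or reprove this. The rule of
choosing a smallest consistent hypothesis appears earlier in \citet{CMMS24}, in a
PAC model with recall feedback only.

Fixing the value of a ratio objective in order to optimize it is classical
\citep{Dinkelbach67}, and \citet{PUG14} apply this idea to the F-measure. In online
F-measure optimization, \citet{BSDH15} set a classification threshold from the
score achieved so far. Our use of the running average is in the same spirit,
although their setting has full label feedback.

Aiming at a prescribed level of reward is known as satisficing \citep{Simon55},
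and levels that follow past payoffs have been studied in repeated games
\citep{KMRV98}. In model selection for bandits, \citet{APP20} use an average
reward plus a regret allowance as an optimistic estimate of the optimal reward.

\section{Model}\label{sec:model}

Let $\cH\subseteq2^{\cX}$ be a nonempty class. An instance consists of a finite
available set $X\subseteq\cX$, which the learner knows, and a target
$\Nt\subseteq X$, which it does not. Within an instance we identify each
$N\in\cH$ with $N\cap X$. This makes $\cH$ finite and does not raise its VC
dimension. In round $t=1,\dots,T$ the learner plays a set $N_t\subseteq X$. It
then sees a fair coin, which selects one of two tests.
\begin{itemize}
\item \textbf{Recall feedback:} the learner is shown a uniform item of $\Nt$, and
earns $1$ if that item lies in $N_t$.
\item \textbf{Precision feedback:} the learner is shown a uniform item of $N_t$,
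and earns $1$ if that item lies in $\Nt$.
\end{itemize}
A test that would sample from an empty set shows no item and pays $1$. This
matches the convention $0/0=1$ for precision and recall. The observed reward
$y_t\in\{0,1\}$ has conditional mean $g(N_t)$. Let $N^\star$ maximize $g$ over
$\cH$, and put
\[
  \gs=g(N^\star),\qquad \Reg=T\gs-\sum_{t=1}^Tg(N_t).
\]

\begin{definition}[Learnability]
We call $\cH$ learnable if some learner guarantees $\Reg\le R(T,\delta)$ with
probability at least $1-\delta$, on every instance and for every
$\delta\in(0,1)$, where $R(T,\delta)=o(T)$ for each fixed $\delta$.
\end{definition}

As in \citet{CMMS26}, the learner may know $T$. That paper also works with a
variant in which both tests occur in every round. Our upper bounds carry over to
it by ignoring one test at random, and our lower bound is proved for both
versions.

For the upper bounds, let $d\ge1$ bound the VC dimension of $\cH$, let $T\ge d$,
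and write
\[
  D=d\ln\frac{2eT}{d}+\ln\frac{16T}{\delta}.
\]
Let $u_t$ be the item shown by a recall test in round $t$, with $u_t=\bot$ if
there is none. Whatever the learner does, the $u_t$ are i.i.d. If
$\Nt\ne\emptyset$, then $\Pr(u_t\in N)=r(N)/2$ for all $N\subseteq X$.

We use the relative deviation inequality of Vapnik and Chervonenkis; see
\citet[Theorem~5.1]{BBL05} and \citet{CGM19}. Let $\cF$ be a family of subsets of
a finite set, with growth function $\Pi$, and let $P_t$ be the empirical
distribution of the first $t$ of a sequence of independent draws from $P$. The
inequality states that for each $t$, with probability at least $1-\eta$, all
$F\in\cF$ satisfy
\[
  |P_t(F)-P(F)|\le
  2\sqrt{\max\{P_t(F),P(F)\}\,\frac{\ln\Pi(2t)+\ln(8/\eta)}{t}} .
\]
If $\cF$ has VC dimension at most $d$, Sauer's lemma gives
$\Pi(2t)\le(2eT/d)^d$ for $t\le T$. Take $\eta=\delta/(2T)$ and divide by
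$\sqrt{P_t(F)}+\sqrt{P(F)}$ when this is nonzero. Then, with probability at least
$1-\delta/2$,
\begin{equation}\label{eq:vc}
  \big|\sqrt{P_t(F)}-\sqrt{P(F)}\big|\le2\sqrt{D/t}
  \qquad\text{for all }F\in\cF\text{ and }t\le T.
\end{equation}

\section{Realizable Setting}\label{sec:realizable}

An instance is realizable if $\gs=1$, that is, if $\Nt\in\cH$. Both results of
this section are due to \citet{CMMS26}. All proofs are in the appendix.

\subsection{The Smallest Consistent Hypothesis}

A set no larger than the target has precision at least as high as its recall. For
such sets it is enough to control recall.

\begin{theorem}\label{thm:realizable}
On a realizable instance, always playing a smallest hypothesis that contains all
past recall items gives $\Reg\le1+8D(1+\ln T)$ with probability at least
$1-\delta$.
\end{theorem}

\subsection{Finite VC Dimension is Necessary}

\begin{theorem}[Lower bound]\label{thm:lower}
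Suppose that $\cH$ shatters a set of size $d\ge1$, and let $T\ge d/10$. There is
an available set $X$ on which every learner has $\E[\Reg]\ge d/50$ for some
realizable target. This holds even if both tests occur in every round.
\end{theorem}

This gives one direction of Theorem~\ref{thm:main}. If the VC dimension is
infinite, take $d=10T$ to get a realizable instance with $\E[\Reg]\ge T/5$. There
$0\le\Reg\le T$, so any valid guarantee satisfies $T/5\le R(T,1/10)+T/10$. Thus
$R(T,1/10)$ is not $o(T)$.

\section{Agnostic Setting}\label{sec:agnostic}

We now allow an arbitrary target.

\subsection{The Algorithm}

To use \eqref{eq:key}, the learner needs recalls and a level. For the recalls it
uses the lower confidence bounds
\[
  \ell_t(N)=\Big(\sqrt{\widehat r_t(N)}-3\sqrt{D/t}\Big)_+^2,
  \qquad\text{where}\quad
  \widehat r_t(N)=\frac2t\,\big|\{s\le t:u_s\in N\}\big|
\]
and $x_+=\max\{x,0\}$. For the level it adds a bonus to its average reward
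$A_t=(y_1+\dots+y_t)/t$.

\begin{algorithm}[ht]
\caption{Aim Above the Average}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} bonus scale $B$, confidence $\delta$. Play $N_1=\emptyset$.
\FOR{$t=1,\dots,T-1$}
\STATE Set the level $c_t=A_t+4B/\sqrt t$.
\STATE If $c_t\le1/2$ or $\ell_t$ vanishes on $\cH$, play $N_{t+1}=\emptyset$.
Otherwise play
\[
  N_{t+1}\in\argmin_{N\in\cH:\ \ell_t(N)>0}\
  |N|\Big(\frac{2c_t}{\ell_t(N)}-1\Big).
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The Regret Bound}

\begin{definition}[Optimality margin, \citealp{CMMS26}]
The optimality margin of an instance is $\alpha_\cH=2\gs-1$.
\end{definition}

Because $p(N^\star)\le1$, we have $r(N^\star)\ge\alpha_\cH$. Put
\[
  \gamma=(D/T)^{1/3},\qquad
  \Bs=12\sqrt{D/\max\{\alpha_\cH,\gamma\}} .
\]

\begin{theorem}\label{thm:agnostic}
If $B\ge\Bs$, then Algorithm~\ref{alg:main} has $\Reg\le7B\sqrt T$ with
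probability at least $1-\delta$. In particular, the choice $B=12\sqrt{D/\gamma}$
is valid on every instance and gives
\[
  \Reg\le84\,D^{1/3}T^{2/3}.
\]
\end{theorem}

This bound is $o(T)$, which gives the other direction of
Theorem~\ref{thm:main}.\footnote{For a learner that does not depend on $\delta$,
run the algorithm with confidence parameter $1/(2T)$, and set $R(T,\delta)=T$
when $\delta<1/(2T)$ or $T<d$.} In the nontrivial range $D\le T$, it also implies
the $O(D^{1/4}T^{3/4})$ bound of \citet{CMMS26}.

\begin{remark}\label{rem:adaptive}
The best bonus can be matched without knowing $\alpha_\cH$. Let
$b(z)=12\sqrt{D/\max\{2z-1,\gamma\}}$, let $z_t$ solve $z-5b(z)/\sqrt t=A_t$, and
use $b(z_t)$ in place of $B$ when setting $c_t$. Then, with probability at least
$1-\delta$,
\[
  \Reg\le84\sqrt{DT/\max\{\alpha_\cH,\gamma\}} .
\]
This is $O(\sqrt{DT}/\alpha)$ for every $0<\alpha\le\alpha_\cH$. It is also
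$O(D/\alpha^2+\alpha T)$ for every $\alpha>0$, since
$D^{1/3}T^{2/3}=(D/\alpha^2)^{1/3}(\alpha T)^{2/3}$. One learner thus covers both
cases in the analysis of \citet{CMMS26} with margin parameter
$\alpha$.\footnote{Their theorem displays the two cases as a minimum. We read it
as the case distinction made in their proof, since a literal minimum at
$\alpha=1$ would give the $\widetilde O(\sqrt{dT})$ rate that they leave open.}
\end{remark}

Theorem~\ref{thm:agnostic} and Remark~\ref{rem:adaptive} follow from two lemmas.
The first says that the algorithm reaches any level that is safely below the
optimum.

\begin{lemma}\label{lem:level}
Let $\Nt\ne\emptyset$. With probability at least $1-\delta/2$, for all $t<T$ and
however the levels $c_t$ are chosen,
\[
  c_t\le\gs-\Bs/\sqrt t\quad\Longrightarrow\quad g(N_{t+1})\ge c_t .
\]
\end{lemma}

The second says that a learner has low regret if it beats its own average
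whenever that average lags behind the optimum. It uses nothing about sets.

\begin{lemma}\label{lem:average}
Fix any learner and any $B\ge2\sqrt D$. Outside an event of probability at most
$\delta/2$, if
\begin{equation}\label{eq:improve}
  A_t\le\gs-5B/\sqrt t\quad\Longrightarrow\quad g(N_{t+1})\ge A_t+4B/\sqrt t
\end{equation}
holds for all $t<T$, then $\Reg\le7B\sqrt T$.
\end{lemma}

\section{Discussion}

In this proof the two kinds of feedback have separate roles. Recall items
determine which set to play for a given level, and the average reward determines
the level. The learner never looks at the item shown in a precision test.

\paragraph{Optimal rates.}
We do not know whether regret $\widetilde O(\sqrt{dT})$ is possible on all
agnostic instances. Remark~\ref{rem:adaptive} gives it when the margin is a
positive constant, so the difficulty lies with small margins.

\paragraph{Other rewards.}
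The step \eqref{eq:key} needs only that, for a given recall and a given $|N|$, the
reward increases with $n$. This suggests trying the same approach for other
combinations of precision and recall.

\appendix

\section{Proofs for Section~\ref{sec:realizable}}

\subsection{Proof of Theorem~\ref{thm:realizable}}

\begin{proof}
We follow \citet{CMMS26}. The target is always a candidate, so $|N_t|\le n$ in
every round. If $n=0$, there is no regret. Otherwise $|N_t|\le n$ gives
$p(N_t)\ge r(N_t)$. Apply \eqref{eq:vc} to the items $u_t$ and the family
$\{X\setminus N:N\in\cH\}$. The set $X\setminus N_{t+1}$ contains none of
$u_1,\dots,u_t$, so its probability $(1-r(N_{t+1}))/2$ is at most $4D/t$. Hence
$g(N_{t+1})\ge r(N_{t+1})\ge1-8D/t$. Sum over $t$, and add $1$ for the first
round.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
As in \citet{CMMS26}, we draw a random target inside a shattered set. Every such
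target is realizable, so each round contributes nonnegative regret. If $d=1$, let
$X$ be the shattered singleton and let the target be $\emptyset$ or $X$ with equal
probability. The first round then has expected regret $1/4$.

For $d\ge2$, let $X$ consist of $m=\lfloor d/2\rfloor$ disjoint pairs from the
shattered set. The target takes one item from each pair, uniformly and
independently. A recall test exposes the choice in a uniformly random pair. A
precision test exposes the choice in the pair of an item drawn from $N_t$, if
there is one. Given the past, the pair is in both cases selected independently of
the unexposed choices, so the choices that stay unexposed remain independent and
uniform.

Before round $t$, at least $m-2(t-1)$ pairs are unexposed, and $N_t$ errs on each
of their items with probability $1/2$. Also, every $N\subseteq X$ satisfies
$1-g(N)\ge|N\triangle\Nt|/(4m)$, because $|N|,|\Nt|\le2m$. Let
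$k=\lceil d/10\rceil\le T$, and note that $k-1\le(d-1)/10\le m/5$. Then
\[
  \E[\Reg]\ge\sum_{t=1}^k\frac{m-2(t-1)}{4m}
  =\frac k4\Big(1-\frac{k-1}m\Big)\ge\frac k5\ge\frac d{50}.
\]
Some fixed target is at least as costly as the average one.
\end{proof}

\section{Proofs for Section~\ref{sec:agnostic}}

\subsection{Proof of Theorem~\ref{thm:agnostic} and Remark~\ref{rem:adaptive}}

\begin{proof}
If $\Nt=\emptyset$, no recall item appears, so the algorithm always plays
$\emptyset$, which is optimal. If $\gamma>1$, then $\Bs\sqrt T=12\gamma T>T$ and
the bounds are trivial. In all other cases $\Bs\ge12\sqrt D$, and the conclusions
of both lemmas hold together with probability at least $1-\delta$.

For the theorem, suppose that $A_t\le\gs-5B/\sqrt t$. Then
$c_t\le\gs-B/\sqrt t\le\gs-\Bs/\sqrt t$, so Lemma~\ref{lem:level} gives
$g(N_{t+1})\ge c_t$. This is \eqref{eq:improve}, and Lemma~\ref{lem:average} gives
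the bound.

For the remark, note that $b$ is continuous, bounded and nonincreasing, with
$b(\gs)=\Bs$. So $z\mapsto z-5b(z)/\sqrt t$ is an increasing bijection of
$\mathbb R$, and $z_t$ is well defined. If $A_t\le\gs-5\Bs/\sqrt t$, then
$z_t\le\gs$ and $b(z_t)\ge\Bs$. Therefore
\[
  A_t+4\Bs/\sqrt t\ \le\ c_t\ =\ z_t-b(z_t)/\sqrt t\ \le\ \gs-\Bs/\sqrt t .
\]
Lemma~\ref{lem:level} now gives \eqref{eq:improve} with $B=\Bs$, and
Lemma~\ref{lem:average} applies again.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:level}}

\begin{proof}
Work on the event \eqref{eq:vc} for the items $u_t$ and the family $\cH$. On $\cH$
we then have $|\sqrt{\widehat r_t}-\sqrt r|\le3\sqrt{D/t}$, so
$0\le\sqrt r-\sqrt{\ell_t}\le6\sqrt{D/t}$. Multiplying by
$\sqrt r+\sqrt{\ell_t}\le2\sqrt r$ gives
\begin{equation}\label{eq:lcb}
  0\le r(N)-\ell_t(N)\le12\sqrt{r(N)D/t}\qquad\text{for all }N\in\cH .
\end{equation}

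If $c_t\le1/2$, the algorithm plays $\emptyset$, whose reward is $1/2$. So assume
$1/2<c_t\le\gs-\Bs/\sqrt t$. Then $\alpha_\cH>\Bs/\sqrt T$. This forces
$\alpha_\cH>\gamma$, since otherwise $\Bs/\sqrt T=12\gamma$. Hence
$\Bs=12\sqrt{D/\alpha_\cH}$. By \eqref{eq:identity}, \eqref{eq:lcb} and
$r(N^\star)\ge\alpha_\cH>0$,
\[
  \frac{\ell_t(N^\star)}2\Big(1+\frac n{|N^\star|}\Big)
  =\gs\,\frac{\ell_t(N^\star)}{r(N^\star)}
  \ge\gs\Big(1-\frac{\Bs}{\sqrt t}\Big)\ge c_t .
\]
In particular $\ell_t(N^\star)>0$, so $N^\star$ is a candidate in the
minimization. Using $\ell_t\le r$, then the choice of $N_{t+1}$, and then the last
display, we get
\[
  |N_{t+1}|\Big(\frac{2c_t}{r(N_{t+1})}-1\Big)
  \le|N_{t+1}|\Big(\frac{2c_t}{\ell_t(N_{t+1})}-1\Big)
  \le|N^\star|\Big(\frac{2c_t}{\ell_t(N^\star)}-1\Big)\le n .
\]
By \eqref{eq:key}, $g(N_{t+1})\ge c_t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:average}}

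\begin{proof}
Given the past and $N_t$, the variable $\xi_t=y_t-g(N_t)$ has mean zero and lies in
an interval of length one. For fixed real weights $w_t$ and $\lambda>0$, the
Azuma--Hoeffding inequality gives
$\Pr(\sum_tw_t\xi_t>\lambda)\le\exp(-2\lambda^2/\sum_tw_t^2)$. Since
$\sum_{t>s}t^{-2}\le1/s$, except with probability $Te^{-2D}\le\delta/2$ we have
\[
  \sum_{t=1}^T\xi_t\le\sqrt{DT}
  \qquad\text{and}\qquad
  \sum_{t=s+1}^T\frac{\xi_t}t\ge-\sqrt{D/s}\quad\text{for all }1\le s\le T .
\]
As $\Reg=T(\gs-A_T)+\sum_t\xi_t$, it suffices to show that
$A_T\ge\gs-6B/\sqrt T$.

Say that round $t$ \emph{lags} if $A_t\le\gs-5B/\sqrt t$. We may assume that round
$T$ lags. Round $1$ does not, because $B>1$. So there is an $s\ge2$ such that
rounds $s,\dots,T$ lag and round $s-1$ does not. Then
\[
  sA_s\ge(s-1)A_{s-1}\ge s\gs-1-5B\sqrt s .
\]
For $s\le t<T$, condition \eqref{eq:improve} gives
\[
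  A_{t+1}-A_t=\frac{g(N_{t+1})-A_t+\xi_{t+1}}{t+1}
  \ge6B\Big(\frac1{\sqrt t}-\frac1{\sqrt{t+1}}\Big)+\frac{\xi_{t+1}}{t+1},
\]
where we used
$\frac1{(t+1)\sqrt t}=\big(1+\sqrt{\tfrac t{t+1}}\big)
\big(\frac1{\sqrt t}-\frac1{\sqrt{t+1}}\big)$
and the fact that the first factor is at least $3/2$. Summing over $t$,
\[
  A_T\ge\Big(\gs-\frac1s-\frac{5B}{\sqrt s}\Big)
  +\Big(\frac{6B}{\sqrt s}-\frac{6B}{\sqrt T}\Big)-\sqrt{\frac Ds}
  \ \ge\ \gs-\frac{6B}{\sqrt T},
\]
because $1/s+\sqrt{D/s}\le2\sqrt{D/s}\le B/\sqrt s$.
\end{proof}

\end{document}
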